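# Location of Every Eigenvalue of the High-dimensional Hayashi–Yoshida Estimator of Integrated Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Summary.** Chakrabarti and Sen found the limiting spectral distribution of the Hayashi–Yoshida estimator under the hypothesis that it is close to a weighted sample covariance matrix. We remove this hypothesis and strengthen the conclusion from the bulk to each individual eigenvalue. For general asynchronous observation times and time-varying covolatility, every ordered eigenvalue is close to the corresponding quantile of a law given by a matrix equation. The error bound is explicit, and the condition on the longest period without a trade is sharp up to logarithmic factors. Under Poisson sampling we determine the extreme eigenvalues and the outliers for general correlation matrices of bounded norm. In particular, for $p$ independent stocks trading at rate $n$, the estimator is eventually positive definite if $\lim p/n<c^*\approx0.0978$, and indefinite if $\lim p/n>c^*$.

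**Keywords:** Asynchronicity, Integrated covariance, Extreme eigenvalues, Spiked model, High-frequency data.

## 1 Introduction

Different stocks trade at different times. The estimator of Hayashi and Yoshida [10] deals with this by summing the products of all pairs of returns whose time intervals overlap. It needs no synchronization, but it need not be positive semidefinite. When the number of stocks is large, two practical questions arise. Is the estimate positive definite? Does a given large eigenvalue reflect a sector of the market, or only noise? A limiting spectral distribution (LSD) cannot settle these questions, because it ignores any $o(p)$ of the $p$ eigenvalues.

For synchronous data, Zheng and Li [19] found the LSD of realized covariance. Heinrich and Podolskij [11] allowed more general covolatility, and Xia and Zheng [18] allowed noise. For asynchronous data the closest work is that of Chakrabarti and Sen [7]. They show that the Hayashi–Yoshida matrix has the law of [19], assuming that its squared Frobenius distance to a weighted sample covariance matrix is $o(p)$. The related model of missing observations is studied in [12, 14], and with spikes in [8]. For ordinary sample covariance matrices, individual eigenvalues are described by the separation theorems of Bai and Silverstein [1] and the phase transition of [2, 3]. We know of no published results of that kind for the Hayashi–Yoshida matrix.

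Theorem 1 locates all eigenvalues, conditionally on the observation times. It needs no closeness assumption, no model for the times, and no product form of the covolatility. With $p=O(n)$ and durations of order $1/n$, the error is $n^{-1/4}\sup_t\|\Sigma_t\|$ up to logarithms. The spot covariance may therefore grow like $n^\delta$ with $\delta<1/4$, whereas [7] requires $\delta<1/6$ for the bulk alone. Theorem 2 gives explicit edges and outliers under Poisson sampling. It also shows that the closeness assumption of [7] can fail for the estimator computed from all ticks.

Our probabilistic tool is the comparison of Gaussian matrices with free models, due to Bandeira, Boedihardjo and van Handel [4] and developed in [5]. Those results control the spectrum as a set. We need eigenvalue counts, so we run the interpolation of [4] on a counting function. The specific obstacle here is that the matrix of overlap indicators is in general indefinite and has norm at least $p$. We factor it through short vectors, using a dyadic decomposition of Rademacher–Menshov type. We also use linearization as in [9], a Fock space factorization going back to Lehner [13], and a support argument of Silverstein and Choi [15].

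Section 2 introduces the estimator and its factorization, and Section 3 the spectral notions. Section 4 contains the main theorem. Section 5 treats Poisson sampling, Section 6 gives numerical values, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 Integrated Covariance Matrix and Asynchronicity

The log prices of $p$ stocks follow
$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad \Sigma_t=\sigma_t\sigma_t^T,$$
and the integrated covariance matrix is $\int_0^1\Sigma_t\,dt$.

### 2.1 Hayashi–Yoshida estimator

Stock $i$ is observed at $0=t^i_0<\dots<t^i_{n_i}=1$. Let $\Pi_i$ be the set of intervals $(t^i_{k-1},t^i_k]$, and let $I_i(t)$ be the one containing $t$. Intervals of different stocks count as different indices. For $I\in\Pi_i$, let $r_I$ be the increment of $X^i$ over $I$. The estimator is
$$\Sigma^{HY}_{ij}=\sum_{I\in\Pi_i,\,I'\in\Pi_j}r_Ir_{I'}K_{II'},\qquad K_{II'}=\mathbf 1\{I\cap I'\ne\emptyset\}.\tag{1}$$
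Its eigenvalues are $\lambda_1\le\dots\le\lambda_p$.

Fix an integer $n\ge2$, the nominal sampling frequency. Let $\Delta=\max_I|I|$ and
$$\beta=\sup_t\|\Sigma_t\|,\qquad \rho=\frac1n+n\Delta^2,\qquad M=1+\frac pn+\max_i\,n\sum_{I\in\Pi_i}|I|^2+\sup_t\,n\sum_{i}|I_i(t)|^2 .$$
The symbol $\tilde O$ hides powers of $\log n$. If $p=O(n)$ and $\Delta=\tilde O(1/n)$, then $M=\tilde O(1)$ and $\rho=\tilde O(1/n)$. Identity matrices are written $1$.

### 2.2 Factorization of the overlaps

Cut $(0,1]$ into half-open intervals, called *atoms*, so that each cell $((k-1)/n,k/n]$ is a union of at most $2^{m-1}$ atoms. Split each cell repeatedly into two nearly equal groups of consecutive atoms, until single atoms remain. The cells and all intervals so obtained are called *nodes*. They form binary trees with at most $m$ levels.

Let $I$ be an interval that is a union of atoms, and let $f(I)$ be its first atom. With one basis vector $e_\nu$ for each node $\nu$, put
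$$\phi_I=\Big(\sum_{\nu\supset f(I)}e_\nu,\ \sum_{\nu\text{ maximal in }I}e_\nu-\tfrac12e_{f(I)}\Big)\in\mathbb R^N,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Here $N$ is twice the number of nodes. The maximal nodes contained in $I$ partition $I$. So the inner product of the first half of $\phi_{I'}$ with the second half of $\phi_I$ is
$$\mathbf 1\{f(I')\subset I\}-\tfrac12\mathbf 1\{f(I')=f(I)\}.$$
Two intervals meet exactly when one contains the first atom of the other. Hence $\phi_I^TJ\phi_{I'}=K_{II'}$. If all observation intervals are unions of atoms, then
$$\Sigma^{HY}=YJY^T,\qquad\text{where row $i$ of $Y$ is }\sum_{I\in\Pi_i}r_I\phi_I^T.\tag{2}$$

## 3 Spectral Distribution

The empirical spectral distribution (ESD) of $\Sigma^{HY}$ is $p^{-1}\sum_k\delta_{\lambda_k}$. The Stieltjes transform of a measure $F$ is $\int(x-z)^{-1}dF(x)$. The *classical locations* of a probability measure $F$ are
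$$\gamma_k=\inf\{y:\ F((-\infty,y])\ge(k-\tfrac12)/p\},\qquad 1\le k\le p.$$

Let $Z=A_0+\sum_\alpha g_\alpha A_\alpha$, with self-adjoint $d\times d$ coefficients and independent standard normal $g_\alpha$. Its *free model* is
$$Z^{\rm free}=A_0\otimes1+\sum_\alpha A_\alpha\otimes s_\alpha,$$
where $(s_\alpha)$ is a free semicircular family with faithful trace $\tau$. Put $\mathcal S(B)=\sum_\alpha A_\alpha BA_\alpha$ and $\sigma(A)^2=\|\mathcal S(1)\|$. Let $v(A)$ be the norm of the map $(c_\alpha)\mapsto\sum c_\alpha A_\alpha$ from $\ell^2$ to the Hilbert–Schmidt norm. For a self-adjoint matrix $T$ over the von Neumann algebra of the $s_\alpha$, write $\#(T<y)=(\mathrm{Tr}\otimes\tau)\mathbf 1_{(-\infty,y)}(T)$, and similarly for other inequalities.

We use two standard facts.

* **(F1)** [9, 13] We have $\|\sum A_\alpha\otimes s_\alpha\|\le2\sigma(A)$. If a matrix $B$ has positive definite imaginary part, then $\mathbf G=(\mathrm{id}\otimes\tau)(Z^{\rm free}-B)^{-1}$ satisfies $(A_0-B-\mathcal S(\mathbf G))\mathbf G=1$.
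* **(F2)** As for ordinary matrices, $\#(T>y)$ is monotone in $T$. The *inertia* $(\#(T<0),\#(T>0))$ is invariant under congruence by invertible elements. It is also constant along norm-continuous paths of invertible self-adjoint elements.

## 4 Spectral Analysis of the High-dimensional Hayashi–Yoshida Estimator

Fix $\kappa\ge1$. The assumptions $(\mathcal A)$ are as follows.

* $(\mathcal A_1)$ The process $\sigma$ and the observation times are jointly independent of $W$. All statements in this section are conditional on them.
* $(\mathcal A_2)$ The total number of observations is at most $n^\kappa$.
* $(\mathcal A_3)$ $\rho(\log n)^3\le c_0$, where $c_0>0$ is a small constant depending only on $\kappa$.
* $(\mathcal A_4)$ $\int_0^1\|\mu_t\|^2dt\le\beta\rho^{-1/2}$ almost surely.

For $I\in\Pi_i$ and $I'\in\Pi_j$, let $V_{II'}=\int_{I\cap I'}(\Sigma_t)_{ij}\,dt$. Define the linear maps
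$$\mathcal V[G]_{II'}=V_{II'}G_{ij},\qquad \mathcal V^\dagger[Q]_{ij}=\sum_{I\in\Pi_i,\,I'\in\Pi_j}V_{II'}Q_{II'}.$$

**Theorem 1.** *There is a unique analytic $p\times p$ matrix function $G$ on the upper half-plane with $\|G(z)\|\le1/\mathrm{Im}\,z$ and*
$$G(z)=\Big(\mathcal V^\dagger\big[K(1+\mathcal V[G(z)]K)^{-1}\big]-z\Big)^{-1}.\tag{3}$$
*The function $p^{-1}\mathrm{Tr}\,G$ is the Stieltjes transform of a compactly supported probability measure $F_n$. Let $\gamma_k$ be its classical locations. Under $(\mathcal A)$, with probability at least $1-n^{-2}$,*
$$\max_{1\le k\le p}|\lambda_k-\gamma_k|\le C\beta M^{3/4}\rho^{1/4}(\log n)^{7/4},\tag{4}$$
*where $C$ depends only on $\kappa$.*

When the right side of (4) tends to zero, the Lévy distance between the ESD and $F_n$ tends to zero almost surely. Moreover, no eigenvalue stays away from the support of $F_n$, and the number of eigenvalues on each side of a gap is known exactly.

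For synchronous times and $\Sigma_t=\varsigma_t^2\Sigma$, put $\tau_l=\int_{t_{l-1}}^{t_l}\varsigma_t^2dt$. Then (3) reduces to
$$G=\Big(\sum_l\frac{\tau_l}{1+\tau_l\mathrm{Tr}\,\Sigma G}\,\Sigma-z\Big)^{-1}.$$
This is the finite-sample form of the equations in [7, 19].

**Proof.** Take the atoms generated by the observation times and the points $k/n$. Then $m=O(\log n)$ and $p+N=O(n^\kappa)$. Suppose first that $\mu=0$, so that the returns are jointly Gaussian with covariance $V$.

*Step 1: the equation.* Write the returns as linear forms in independent standard normal variables, and replace these by free semicirculars. Formulas (1) and (2) give an operator $\Sigma^{\rm free}=Y^{\rm free}J(Y^{\rm free})^*$. By (1), it does not depend on how $K$ is factored. Let $F_n$ be its law under $p^{-1}\mathrm{Tr}\otimes\tau$, and let $G(z)=(\mathrm{id}\otimes\tau)(\Sigma^{\rm free}-z)^{-1}$. Put
$$Z_z=\begin{pmatrix}-z&Y\\Y^T&-J\end{pmatrix}.$$
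The Schur complement of $-J$ in $Z_z^{\rm free}$ is $\Sigma^{\rm free}-z$. So $Z^{\rm free}_z$ is invertible for $\mathrm{Im}\,z>0$. By the symmetry $s_\alpha\mapsto-s_\alpha$, the matrix $(\mathrm{id}\otimes\tau)(Z_z^{\rm free})^{-1}$ is block diagonal, say $\mathrm{diag}(G,G_2)$.

Let $\Phi$ have rows $\phi_I^T$. The equation in (F1) extends by continuity to $B=\mathrm{diag}(z,0)$. It gives
$$G_2=-(J+\Phi^T\mathcal V[G]\Phi)^{-1},\qquad G^{-1}=-z-\mathcal V^\dagger[\Phi G_2\Phi^T].$$
Since $\Phi J\Phi^T=K$, we have $-\Phi G_2\Phi^T=K(1+\mathcal V[G]K)^{-1}$, and (3) follows. For large $\mathrm{Im}\,z$, the right side of (3) is a contraction of the ball $\|G\|\le2/\mathrm{Im}\,z$. Uniqueness follows by analytic continuation.

*Step 2: the parameters.* The Itô isometry gives $\mathrm{Var}(\sum_Ic_Ir_I)\le\beta\sum_Ic_I^2|I|$, where the sums run over the intervals of all stocks. Let $x\in\mathbb R^p$ and $y\in\mathbb R^N$ be unit vectors, and let $U$ be a $p\times N$ matrix with rows $U_i$. By Lemma 1,
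$$\begin{aligned}
E\|Y^Tx\|^2&\le\beta\sum_ix_i^2\sum_{I\in\Pi_i}|I|\,\|\phi_I\|^2\le C_0\beta mM,\\
E\|Yy\|^2&\le\beta\sum_i\sum_{I\in\Pi_i}|I|\langle\phi_I,y\rangle^2\le C_0\beta mM,\\
\mathrm{Var}(\mathrm{Tr}\,U^TY)&\le\beta\sum_i\sum_{I\in\Pi_i}|I|\langle\phi_I,U_i\rangle^2\le C_0\beta m\rho\|U\|_{HS}^2 .
\end{aligned}$$
Rescale the returns so that $C_0\beta mM=1$. For real $x$, the Gaussian matrix $Z_x$ then has $\sigma(A)\le1$ and $v(A)^2\le2\rho/M$.

*Step 3: the eigenvalues.* The operator $Z^{\rm free}_{\gamma_k}$ is congruent to $\mathrm{diag}(\Sigma^{\rm free}-\gamma_k,-J)$. By (F2),
$$\#(Z^{\rm free}_{\gamma_k}<0)\le N/2+k-\tfrac12\le\#(Z^{\rm free}_{\gamma_k}\le0).$$
Let $\xi_k$ be the $(N/2+k)$-th smallest eigenvalue of $Z_{\gamma_k}$. Apply Lemma 3 to each $\xi_k$, and also to the top eigenvalue of $Z_0-EZ_0$, which is $\|Y\|$. With probability at least $1-n^{-2}$,
$$\max_k|\xi_k|\le\varepsilon:=C(\rho/M)^{1/4}(\log n)^{3/4},\qquad\|Y\|\le2+\varepsilon .$$
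By $(\mathcal A_3)$, $\varepsilon\le1/2$. Now $Z_{\gamma_k}-\xi_k$ is congruent to
$$\mathrm{diag}\big(Y(J+\xi_k)^{-1}Y^T-\gamma_k-\xi_k,\ -(J+\xi_k)\big).$$
The second block is invertible and has $N/2$ negative eigenvalues. So $\gamma_k+\xi_k$ is the $k$-th smallest eigenvalue of $Y(J+\xi_k)^{-1}Y^T$. Since $\|(J+\xi_k)^{-1}-J\|\le2\varepsilon$, Weyl's inequality gives $|\lambda_k-\gamma_k|\le19\varepsilon$. Undoing the scaling proves (4).

*Step 4: the drift.* A drift adds to $Y$ the matrix $Y^\mu$ with rows $\int\mu_t^i\phi_{I_i(t)}^Tdt$. By the Cauchy–Schwarz inequality, Lemma 1 and $(\mathcal A_4)$,
$$\|Y^\mu\|_{HS}^2\le Cm\rho\int_0^1\|\mu_t\|^2dt\le C\beta m\rho^{1/2}.$$
Thus $\Sigma^{HY}$ changes in norm by at most $2\|Y\|\|Y^\mu\|+\|Y^\mu\|^2\le C\beta mM^{1/2}\rho^{1/4}$. This is absorbed in (4). ∎

For bounded $\beta$ and $M$, the error in (4) vanishes once $\Delta=o(n^{-1/2}(\log n)^{-7/2})$. Only the logarithm in this condition could be improved.

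**Proposition 1.** *There are nonrandom observation times with $p=n$, bounded $M$ and $\Delta=n^{-1/2}$ such that, for $\Sigma_t=1$ and $\mu=0$, no nonrandom sequence approximates $\lambda_p$ in probability.*

**Proof.** Let $n$ be a square. Observe all stocks on the grid $k/n$, except that stock 1 is not observed in $(0,\Delta)$. Put $\delta_j=X^j_\Delta-X^j_0$ and $w=\delta_1(0,\delta_2,\dots,\delta_p)^T$. Then
$$\Sigma^{HY}=S+e_1w^T+we_1^T+\delta_1^2e_1e_1^T,$$
where $S$ is the realized covariance with the first $\sqrt n$ returns of stock 1 set to zero. We have $0\le S\le4+o_P(1)$. Also $\|w\|=|g|+o_P(1)$, where $g=n^{1/4}\delta_1$ is standard normal. Hence $|g|-o_P(1)\le\lambda_p\le|g|+4+o_P(1)$, which rules out concentration. ∎

## 5 Spectral Analysis under Poisson Sampling

The assumptions $(\mathcal B)$ are as follows.

* $(\mathcal B_1)$ $p/n\to c\in(0,\infty)$.
* $(\mathcal B_2)$ Each stock is observed at $0$, at $1$, and at the points of its own Poisson process of rate $n$. These processes and $W$ are independent.
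* $(\mathcal B_3)$ $\mu=0$, and $\Sigma_t=\Sigma$ is nonrandom with bounded norm. The ESD of $\Sigma$ converges to $H$, and $p^{-1}\sum_i|\Sigma_{ii}-1|\to0$.

Note that $\int\lambda\,dH=1$. For $u=(u_1,u_2)$ define
$$D=\sqrt{1-4u_1-2u_1u_2},\qquad S=\sqrt{2-u_2^2+2D},\qquad\Lambda(u)=2-S,$$
$$a=\partial_1\Lambda=\frac{2+u_2}{DS},\qquad b=\partial_2\Lambda=\frac{u_2+u_1/D}{S}.$$
Let $\mathcal U$ consist of the set $\{u_1<0,\ -2<u_2<0\}$ and the part of the open positive quadrant where both radicands are positive. On $\mathcal U$, the quantities $D$, $S$ and $a$ are positive, and $b$ has the sign of $u_2$. If $u\in\mathcal U$, then $tu\in\mathcal U$ for $0<t\le1$. At every boundary point of $\mathcal U$ off the axes, $|a|+|b|$ tends to infinity.

For large $|z|$, let $u(z)$ be the unique solution near zero of
$$u_1=c\int\frac{\lambda\,dH(\lambda)}{z-a(u)\lambda-b(u)},\qquad u_2=c\int\frac{dH(\lambda)}{z-a(u)\lambda-b(u)}.\tag{5}$$

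**Theorem 2.** *Assume $(\mathcal B)$.*

*(i) Almost surely, the ESD of $\Sigma^{HY}$ converges to a compactly supported law $F$ with Stieltjes transform $-u_2(z)/c$. Let $[E_-,E_+]$ be the convex hull of its support. Then $u$ continues analytically to $\mathbb R\setminus[E_-,E_+]$, with values in $\mathcal U$.*

*(ii) For $x\notin[E_-,E_+]$, put*
$$\Sigma(x)=a(u(x))\,\Sigma+b(u(x))\,\mathrm{diag}\,\Sigma .$$
*For every $x>E_+$ and $\varepsilon>0$, almost surely for all large $n$,*
$$\#(\Sigma^{HY}>x+\varepsilon)\le\#(\Sigma(x)>x)\le\#(\Sigma^{HY}>x-\varepsilon).$$
*For $x<E_-$, in the same sense,*
$$\#(\Sigma^{HY}<x-\varepsilon)\le\#(\Sigma(x)<x)\le\#(\Sigma^{HY}<x+\varepsilon).$$

The main content is part (ii), which counts the outliers exactly. Their number need not be bounded.

We first set up the proof. Use equal atoms of length at most $n^{-8}$, with $m=O(\log n)$, and put $h=(\log n)^2/n$. Let $\phi_i(t)$ be the vector of Section 2.2 for $I_i(t)$ with both endpoints rounded up to the grid of atoms. Set $\phi_i(t)=0$ if the rounded interval is empty or $|I_i(t)|>h$.

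Almost surely for large $n$, there are at most $n^3$ observations, $\Delta\le h$, and distinct times are more than $n^{-8}$ apart. Theorem 1 then gives $\max_k|\lambda_k-\gamma_k|\to0$ almost surely. Also, rounding preserves $K$, so we may factor $\Sigma^{\rm free}$ with these vectors.

Let $\Phi_t$ have rows $\phi_i(t)^T$, and let $\circ$ denote the Hadamard product. On real symmetric $B=\mathrm{diag}(B_1,B_2)$, the map $\mathcal S$ of $Z_x$ is
$$\mathcal S(B)=\mathrm{diag}\Big(\int_0^1\Sigma\circ(\Phi_tB_2\Phi_t^T)\,dt,\ \int_0^1\Phi_t^T(\Sigma\circ B_1)\Phi_t\,dt\Big).\tag{6}$$
Put $\Sigma^{(1)}=\Sigma$, $\Sigma^{(2)}=\mathrm{diag}\,\Sigma$, and
$$C_1=n\int_0^1E\phi_1(t)\,E\phi_1(t)^Tdt,\qquad C_2=n\int_0^1\mathrm{Cov}(\phi_1(t))\,dt.$$
The mean of (6) over the observation times is
$$\bar{\mathcal S}(B)=\frac1n\sum_{j=1}^2\mathrm{diag}\big(\mathrm{Tr}(C_jB_2)\,\Sigma^{(j)},\ \mathrm{Tr}(\Sigma^{(j)}B_1)\,C_j\big).\tag{7}$$

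**Proof of Theorem 2.** Let $u\in\mathcal U$ solve (5) at a real point $z=x$. Put
$$y(\lambda)=x-a\lambda-b,\qquad \Psi=c\int\begin{pmatrix}\lambda^2&\lambda\\\lambda&1\end{pmatrix}\frac{dH(\lambda)}{y(\lambda)^2}.$$
Call $(x,u)$ *regular* if $u_2y>0$ on $\mathrm{supp}\,H$ and $\Psi\nabla^2\Lambda(u)$ has spectral radius less than one. By Lemma 6, $\nabla^2\Lambda$ has nonnegative entries.

For large $|x|$ we have $u(x)\sim(c/x,c/x)$, and this solution is regular. By the implicit function theorem, it continues analytically through regular solutions on maximal intervals $(E,\infty)$ and $(-\infty,E')$.

*Step 1: counting at a regular point.* Fix a regular $(x,u)$ and $0<\varepsilon<\min_{\mathrm{supp}H}|y|$. Put $\Sigma(x)=a\Sigma^{(1)}+b\Sigma^{(2)}$. Obtain $R$ from $\Sigma(x)-x$ by moving the eigenvalues in $(-\varepsilon,\varepsilon)$ to $\pm\varepsilon$, preserving signs. Zero eigenvalues receive the sign of $-u_2$. Only $o(p)$ eigenvalues move.

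By $(\mathcal B_3)$, $R$ differs by $o(p)$ in trace norm from the function of $\Sigma$ obtained in the same way from $a\Sigma+b-x$. Both have inverses of norm at most $1/\varepsilon$. Therefore
$$u_{nj}:=-\tfrac1n\mathrm{Tr}\,\Sigma^{(j)}R^{-1}\to u_j,\qquad (\Psi_n)_{jk}:=\tfrac1n\mathrm{Tr}\,\Sigma^{(j)}R^{-1}\Sigma^{(k)}R^{-1}\to\Psi_{jk}.$$
Let $Q=(J-u_{n1}C_1-u_{n2}C_2)^{-1}$ and $\Gamma=\mathrm{diag}(R^{-1},-Q)$. By (7) and Lemma 6, $\|\Gamma\|=\tilde O(1)$ and
$$\Gamma^{-1}+\bar{\mathcal S}(\Gamma)=\mathrm{diag}(\mathcal E_n-x,\,-J),\qquad\|\mathcal E_n\|\le\varepsilon+o(1).\tag{8}$$

We next solve $\bar{\mathcal S}(\Gamma\Theta\Gamma)=\Theta-1$ with
$$\Theta=\mathrm{diag}\Big(1+\sum_j\alpha_j\Sigma^{(j)},\ 1+\sum_j\alpha_j'C_j\Big).$$
By (7), it suffices that $\alpha'=f+\Psi_n\alpha$ and $\alpha=f'+L_n\alpha'$, where
$$f_j=\tfrac1n\mathrm{Tr}\,\Sigma^{(j)}R^{-2},\qquad f_j'=\tfrac1n\mathrm{Tr}\,C_jQ^2,\qquad (L_n)_{jk}=\tfrac1n\mathrm{Tr}\,C_jQC_kQ .$$
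All these coefficients are nonnegative. By Lemmas 5 and 6, $f$ and $f'$ are $\tilde O(1)$, and $\Psi_nL_n\to\Psi\nabla^2\Lambda$. By regularity, the Neumann series gives a nonnegative solution of size $\tilde O(1)$. Thus $\Theta\ge1$ and $\|\Theta\|=\tilde O(1)$.

The matrices $\Gamma$ and $\Theta$ are nonrandom. By Lemma 5, almost surely for large $n$, the maps $\mathcal S$ and $\bar{\mathcal S}$ differ by $\tilde O(n^{-1/3})$ at $\Gamma$ and at $\Gamma\Theta\Gamma$. So Lemma 4 applies, and the inverse in that lemma has norm $\tilde O(1)$. Replacing $\mathcal S(\Gamma)$ there by $\bar{\mathcal S}(\Gamma)$ therefore preserves invertibility and inertia, and changes the inverse by $o(1)$.

Now use (8) and take the Schur complement of $-J$. Since $Q$ has the inertia of $J$, the operator $\Sigma^{\rm free}+\mathcal E_n-x$ has the inertia of $R$. Moreover,
$$\big\|(\mathrm{id}\otimes\tau)(\Sigma^{\rm free}+\mathcal E_n-x)^{-1}-R^{-1}\big\|\to0.\tag{9}$$
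If $u_2>0$, (F2) yields
$$\#(\Sigma^{\rm free}>x+2\varepsilon)\le\#(\Sigma(x)>x)\le\#(\Sigma^{\rm free}>x-2\varepsilon).\tag{10}$$
The mirror image holds if $u_2<0$. The middle term is an integer, so (10) remains true when the outer terms count the $\gamma_k$ instead. By Theorem 1, the inequalities of (ii) hold at every regular point.

*Step 2: the limit law.* For large $|x|$, the matrix $\Sigma(x)-x$ is definite and no eigenvalue is moved, so $\|\mathcal E_n\|\to0$. By (10) and its mirror image, $\|\Sigma^{\rm free}\|$ is eventually bounded by a constant. Then (9) gives, almost surely for all rational $x$ of large modulus,
$$-\tfrac1n\mathrm{Tr}\,G(x)\to u_2(x),\qquad-\tfrac1n\mathrm{Tr}\,\Sigma G(x)\to u_1(x).$$
Hence $F_n$, and with it the ESD, converges to a law $F$ with Stieltjes transform $-u_2/c$.

The measure with transform $p^{-1}\mathrm{Tr}\,\Sigma G$ is at most $\|\Sigma\|F_n$. So $-u_1/c$ is the Stieltjes transform of a probability measure on $\mathrm{supp}\,F$. Both $u_1$ and $u_2$ are therefore analytic off $[E_-,E_+]$. On the two real half-lines they are nonzero and have negative derivatives.

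*Step 3: regularity up to the edges.* At a regular point the middle term of (10) is $o(p)$. Hence $E\ge E_+$, and likewise $E'\le E_-$. On both intervals $a$ and $b$ are nonincreasing in $x$, since $(a',b')^T=\nabla^2\Lambda\,u'$.

Suppose that $E>E_+$. Integrating $y>0$ against $H$ gives $a+b<x$, and $a,b>0$. So $a$ and $b$ stay bounded as $x\downarrow E$, which forces $u(E)\in\mathcal U$.

At $x=E$ we have $y\ge0$ on $\mathrm{supp}\,H$, and a zero can occur only at $\ell=\max\mathrm{supp}\,H$. Suppose it does. The function $\omega=(x-b)/a$ is analytic near $E$, with $\omega(E)=\ell$ and $\omega'(E)=(1-b'-\ell a')/a>0$. For $x>E$, (5) gives
$$\int\frac{dH(\lambda)}{\omega(x)-\lambda}=\frac{au_2}{c}.$$
So the Stieltjes transform of $H$ continues analytically across $\ell$, with real values on the real axis. This contradicts $\ell\in\mathrm{supp}\,H$. Thus $y>0$ on $\mathrm{supp}\,H$ at $x=E$.

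Differentiate (5) at $E$. The positive vector $q=-u'(E)$ satisfies
$$q=\Psi(0,1)^T+\Psi\nabla^2\Lambda\,q.$$
The first term has positive entries, so the nonnegative matrix $\Psi\nabla^2\Lambda$ has spectral radius less than one. Hence $(E,u(E))$ is regular, contrary to maximality. This proves $E=E_+$.

The proof of $E'=E_-$ is the same, with $\ell=\min\mathrm{supp}\,H$. There, boundedness follows from $0<a\le a(0)=1$ and $x-a<b<0$. ∎

**Corollary 1.** *Assume $(\mathcal B)$ and $\max_i|\Sigma_{ii}-1|\to0$. Fix $k$, and suppose that the $k$-th largest eigenvalue of $\Sigma$ tends to $\ell$. If*
$$a(u(x))\,\ell+b(u(x))=x$$
*has a root $x>E_+$, that root is unique, and the $k$-th largest eigenvalue of $\Sigma^{HY}$ tends to it almost surely. Otherwise the limit is $E_+$. The same holds for the $k$-th smallest eigenvalues, with $x<E_-$ and the limit $E_-$.*

**Proof.** The function $x-a\ell-b$ is strictly increasing on each half-line, and tends to $\pm\infty$ with $x$. For $x>E_+$, Theorem 2(ii) shows that the upper limit of the eigenvalue is at most $x$ where this function is positive. The lower limit is at least $x$ where it is negative. By Theorem 2(i), the lower limit is at least $E_+$. The other side is symmetric. ∎

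For the next statement $u$ is a scalar in $(-2,(\sqrt6-2)/2)$. Put
$$\Lambda_0(u)=2-\sqrt{2-u^2+2\sqrt{1-4u-2u^2}},\qquad\zeta(u)=\frac cu+\Lambda_0'(u).$$

**Corollary 2.** *Assume $(\mathcal B)$ with $H=\delta_1$. Then $\zeta$ has exactly two critical points $u_-<0<u_+$, and*
$$E_-=\zeta(u_-)=\max_{u<0}\zeta(u),\qquad E_+=\zeta(u_+)=\min_{u>0}\zeta(u).$$

*(a) If $\Sigma=1$, then $\lambda_1\to E_-$ and $\lambda_p\to E_+$ almost surely. The estimator is eventually positive definite if $c<c^*$, and eventually indefinite if $c>c^*$, where*
$$c^*=\max_{-2<u<0}\{-u\Lambda_0'(u)\}\approx0.0978 .$$

*(b) In the setting of Corollary 1, a spike $\ell=1+\theta$ produces an outlier above $E_+$ if and only if*
$$\theta>\theta_c:=\frac{c}{u_+\,a(u_+,u_+)}.$$
*The outlier tends to $\zeta(u)$, where $u\in(0,u_+)$ solves $\theta u\,a(u,u)=c$.*

**Proof.** System (5) reduces to $u_1=u_2=u$ and $x=\zeta(u)$. Regularity becomes $u^2\Lambda_0''(u)<c$, that is, $\zeta'(u)<0$. By (13) below,
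$$u^2\Lambda_0''(u)=\frac1{2\pi}\int\sum_\vartheta\Big(\frac{u\vartheta}{1-u\vartheta}\Big)^2d\xi,$$
where $\vartheta$ runs over the eigenvalues of $\hat k(\xi)$. On each side of zero this increases strictly with $|u|$. It is unbounded, because $\Lambda_0'$ blows up at both endpoints. Step 3 above now identifies the edges.

For (a), note that $\zeta(u)>0$ at $u<0$ means $-u\Lambda_0'(u)>c$. For (b), the equation of Corollary 1 reads $\theta ua=c$, and $u\,a(u,u)$ increases for $u>0$. ∎

Rescaling individual stocks is a congruence of $\Sigma^{HY}$. So the threshold $c^*$ holds for independent stocks with any positive constant volatilities.

**Remark 1.** For $\Sigma=1$ and $c>c^*$, the law $F$ charges the negative axis. By the Hoffman–Wielandt inequality, no positive semidefinite matrix is then within squared Frobenius distance $o(p)$ of $\Sigma^{HY}$. The closeness assumption of [7] thus fails for (1).

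**Remark 2.** Outliers depend on the eigenvectors of $\Sigma$. Take $\Sigma=1+\theta vv^T$ with $v=(e_1+e_2)/\sqrt2$. The exceptional eigenvalues of $\Sigma(x)$ are $a+b+\theta(a+b/2)$ and $a+b+\theta b/2$, while $x=a+b+c/u$. Since $ub>0$ on both half-lines, a large $\theta$ produces two outliers above the bulk and at least one below it. All of them come from a single positive spike.

## 6 Numerical Illustration

The table evaluates the formulas of Corollary 2 at the two ratios used in the simulations of [7]. The synchronous values are $(1\pm\sqrt c)^2$ and $\sqrt c$.

| $c$ | Sampling | Lower edge | Upper edge | Spike threshold |
|---|---|---|---|---|
| 0.06 | Poisson | 0.18 | 2.17 | 0.50 |
| 0.06 | synchronous | 0.57 | 1.55 | 0.24 |
| 0.5 | Poisson | −0.87 | 5.58 | 1.55 |
| 0.5 | synchronous | 0.09 | 2.91 | 0.71 |

A rule that attributes every eigenvalue above the synchronous edge to a sector would misclassify a positive fraction of the spectrum.

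## 7 Conclusion and further directions

We have located every eigenvalue of the Hayashi–Yoshida matrix for general exogenous sampling, and found its extreme eigenvalues and outliers explicitly for Poisson sampling. We do not claim that the rate in (4) is optimal. Theorem 2 does not describe eigenvalues in inner gaps of the support, which are covered only by Theorem 1. Leverage, microstructure noise and a market factor of order $p$ remain to be treated.

## Appendix: Lemmas

**Lemma 1.** *In Section 2.2, $\|\phi_I\|^2\le n|I|+4m$. Let $t_\nu$ be the right endpoint of a node $\nu$, and let $y_\nu\in\mathbb R^2$ be the two coordinates of $y\in\mathbb R^N$ at $\nu$. Then*
$$\sum_{I\in\Pi_i}|I|\langle\phi_I,y\rangle^2\le Cm\sum_\nu\big(n^{-1}+n|I_i(t_\nu)|^2\big)\|y_\nu\|^2 .$$

**Proof.** The interval $I$ contains at most $n|I|$ cells. The parent of any other maximal node contains an end atom of $I$, and has only one child inside $I$. So there are at most two such nodes on each level. The two halves of $\phi_I$ thus have at most $m$ and $n|I|+3m$ nonzero entries, all of modulus at most one. This gives the first claim, and also
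$$\langle\phi_I,y\rangle^2\le2m\sum_{\nu\supset f(I)}\|y_\nu\|^2+2(n|I|+3m)\sum_{\nu\subset I}\|y_\nu\|^2.$$
Fix $\nu$. The intervals of $\Pi_i$ with $f(I)\subset\nu$ have total length at most $n^{-1}+|I_i(t_\nu)|$. Only $I_i(t_\nu)$ can contain $\nu$. Finally, use $2|I|\le n^{-1}+n|I|^2$. ∎

The next lemma is from [4, Section 4]. We include its short proof.

**Lemma 2.** *Let $(A_i)$ and $(B_j)$ be families of self-adjoint matrices. For Schatten norms with $\sum_{k=1}^41/p_k=1$,*
$$\Big|\sum_{i,j}\mathrm{Tr}(A_iY_1B_jY_2A_iY_3B_jY_4)\Big|\le\sigma(A)v(A)\sigma(B)v(B)\prod_k\|Y_k\|_{p_k}.$$

**Proof.** By multilinear interpolation and cyclicity, it suffices to bound the norm of $T=\sum A_iY_1B_jY_2A_iY_3B_j$ for contractions $Y_k$. Fix unit vectors $x,y$ and put $\mathcal T(A)=\sum_jB_jY_2AY_3B_jy$. Then $|\langle x,Ty\rangle|^2\le\sigma(A)^2\sum_i\|\mathcal T(A_i)\|^2$. Also,
$$\begin{aligned}\sum_i\|\mathcal T(A_i)\|^2&\le v(A)^2\sum_{k,l}\|\mathcal T(e_ke_l^*)\|^2\\&=v(A)^2\sum_l\Big\|\sum_j\langle e_l,Y_3B_jy\rangle B_jY_2\Big\|_{HS}^2\le v(A)^2v(B)^2\sigma(B)^2.\qquad∎\end{aligned}$$

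**Lemma 3.** *Let $Z$ be as in Section 3, with $d\ge2$, and let $\tilde v=(\sigma(A)v(A))^{1/2}$. Suppose that $\#(Z^{\rm free}<y)\le k-\frac12\le\#(Z^{\rm free}\le y)$. Then the $k$-th smallest eigenvalue of $Z$ satisfies, for $t\ge0$,*
$$P\big(|\lambda_k(Z)-y|>\tilde v\,(C(\log d)^{3/4}+t)\big)\le2e^{-t^2/2}.$$

**Proof.** We may assume $\tilde v>0$. For $\eta>0$ and an integer $q\ge1$, put
$$\chi(\lambda)=(1+\lambda^2/\eta^2)^{-q},\qquad c_\chi=\int_{\mathbb R}\chi,\qquad\psi(\lambda)=c_\chi^{-1}\int_\lambda^\infty\chi.$$

*Interpolation.* Let $(\sqrt L\,E_j)$ be an orthonormal basis of the Hermitian $L\times L$ matrices. Put $\mathbf A_\alpha=A_\alpha\otimes1$ and $\mathbf B_{\alpha j}=A_\alpha\otimes E_j$. Then
$$\sigma(\mathbf A)=\sigma(\mathbf B)=\sigma(A),\qquad v(\mathbf A)=\sqrt L\,v(A),\qquad v(\mathbf B)=v(A)/\sqrt L .$$
With further independent standard normal variables $\xi_{\alpha j}$, set
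$$Z^t=A_0\otimes1+\sqrt t\sum g_\alpha\mathbf A_\alpha+\sqrt{1-t}\sum\xi_{\alpha j}\mathbf B_{\alpha j}.$$
Write $\mathbf T=L^{-1}\mathrm{Tr}$ and $\mathcal N_t(x)=E\,\mathbf T\psi(Z^t-x)$. Then $\partial_x\mathcal N_t=c_\chi^{-1}E\,\mathbf T\chi(Z^t-x)$.

Factor $\chi(Z^t-x)=R_1\cdots R_{2q}$, where each $R_l$ is $R=\eta(Z^t-x-i\eta)^{-1}$ or $R^*$. Put $P_l=R_1\cdots R_l$ and $Q_l=R_l\cdots R_{2q}$. Gaussian integration by parts gives
$$\partial_t\mathcal N_t=\frac1{2\eta c_\chi}\sum_{l=1}^{2q}E\Big[\sum_\alpha\mathbf T(P_l\mathbf A_\alpha Q_l\mathbf A_\alpha)-\sum_{\alpha,j}\mathbf T(P_l\mathbf B_{\alpha j}Q_l\mathbf B_{\alpha j})\Big].\tag{11}$$
Let $\flat$ denote the normalized partial trace over the second factor. The second sum in (11) equals $\sum_\alpha\mathrm{Tr}(P_l^\flat A_\alpha Q_l^\flat A_\alpha)$.

Given $g$, the entries of $P_l^\flat$ and $Q_l^\flat$ are $O(L^{-1/2})$-Lipschitz in $\xi$, uniformly in $g,t,x$. Their conditional variances are therefore $O(1/L)$. By unitary invariance, $E_\xi P_l=E_\xi P_l^\flat\otimes1$, and likewise for $Q_l$. So the conditional mean of the bracket in (11) is
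$$\sum_\alpha\big[E_\xi\mathbf T(P_l\mathbf A_\alpha Q_l\mathbf A_\alpha)-\mathbf T\big((E_\xi P_l)\mathbf A_\alpha(E_\xi Q_l)\mathbf A_\alpha\big)\big]+O(1/L).$$
Apply the Gaussian covariance identity
$$E[f_1f_2]-Ef_1\,Ef_2=\int_0^1E\big[\nabla f_1(\xi)\cdot\nabla f_2(r\xi+\sqrt{1-r^2}\,\xi')\big]dr,$$
where $\xi'$ is an independent copy of $\xi$. It turns the last sum into $(1-t)\eta^{-2}$ times a sum of $l(2q+1-l)$ averaged terms of the form
$$\sum_{\alpha,\alpha',j}\mathbf T(\mathbf A_\alpha Y_1\mathbf B_{\alpha'j}Y_2\mathbf A_\alpha Y_3\mathbf B_{\alpha'j}Y_4).$$
Each $Y_k$ is a product of $m_k\ge1$ factors $R$ or $R^*$, formed from a single matrix distributed as $Z^t$. The $m_k$ sum to $2q+3$.

Use Lemma 2 with $p_k=(2q+3)/m_k$, and then Hölder's inequality. The mean of each term has modulus at most
$$\tilde v^4E\,\mathbf T|R|^{2q+3}\le\tilde v^4E\,\mathbf T\chi(Z^t-x).$$
Since $\sum_ll(2q+1-l)\le4q^3$, we obtain
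$$|\partial_t\mathcal N_t|\le w\,\partial_x\mathcal N_t+O(1/L),\qquad w=2q^3\tilde v^4\eta^{-3}.$$
Integrate along the lines $x\pm wt$ and let $L\to\infty$. The matrices $\sum_j\xi_{\alpha j}E_j$ are independent GUE matrices, whose joint moments converge to those of $(s_\alpha)$ [17]. Hence
$$E\,\mathrm{Tr}\,\psi(Z-x+w)\le(\mathrm{Tr}\otimes\tau)\psi(Z^{\rm free}-x)\le E\,\mathrm{Tr}\,\psi(Z-x-w).\tag{12}$$

*Removing the smoothing.* Outside $(-\eta,\eta)$, the function $\psi$ is within $\sqrt q\,2^{-q}$ of $\mathbf 1_{(-\infty,0)}$. Choose $q=O(\log d)$ with $d\sqrt q\,2^{-q}\le1/8$. Take $\eta=q^{3/4}\tilde v$, so that $w=2\eta$. Then (12) at $x=y\pm\eta$ gives
$$E\,\#(Z<y+4\eta)\ge k-\tfrac34,\qquad E\,\#(Z\le y-4\eta)\le k-\tfrac14 .$$
So the events $\{\lambda_k(Z)<y+4\eta\}$ and $\{\lambda_k(Z)>y-4\eta\}$ each have probability at least $1/(4d)$.

As a function of $g$, $\lambda_k(Z)$ is Lipschitz with constant at most $\min(\sigma(A),v(A))\le\tilde v$. Gaussian concentration first gives $|E\lambda_k(Z)-y|\le4\eta+\tilde v\sqrt{2\log4d}$, and then the claim. ∎

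**Lemma 4.** *Let $\Gamma$ be an invertible self-adjoint $d\times d$ matrix. Suppose that some matrix $\Theta\ge1$ satisfies $\mathcal S(\Gamma\Theta\Gamma)\le\Theta-\frac12$. Then*
$$T=\Gamma^{-1}+\mathcal S(\Gamma)+\sum A_\alpha\otimes s_\alpha$$
*is invertible and has the inertia of $\Gamma$. Moreover, $\|T^{-1}\|\le16\|\Theta\|^3\|\Gamma\|$ and $(\mathrm{id}\otimes\tau)T^{-1}=\Gamma$.*

**Proof.** Realize $s_\alpha=l_\alpha+l_\alpha^*$ by creation operators on the full Fock space, with $\tau$ the vacuum state. Put $\mathcal L=\sum A_\alpha\otimes l_\alpha$. Then $\mathcal L^*B\mathcal L=\mathcal S(B)$, and so
$$T=(1+\Gamma\mathcal L)^*\,\Gamma^{-1}\,(1+\Gamma\mathcal L).$$
The hypothesis gives $\|\Theta^{1/2}\Gamma\mathcal L\Theta^{-1/2}\|^2\le1-1/(2\|\Theta\|)$. Hence $\|(1+\Gamma\mathcal L)^{-1}\|\le4\|\Theta\|^{3/2}$, which bounds $T^{-1}$. Since $\mathcal L^*$ annihilates the vacuum, $(\mathrm{id}\otimes\tau)T^{-1}=\Gamma$.

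The hypothesis persists when each $A_\alpha$ is replaced by $tA_\alpha$, $0\le t\le1$. This joins $T$ to $\Gamma^{-1}$ through invertible self-adjoint elements, so (F2) gives the inertia. ∎

**Lemma 5.** *Under $(\mathcal B)$, $\|C_j\|$ and $n^{-1}\mathrm{Tr}\,C_j$ are $\tilde O(1)$. For each nonrandom real symmetric $B=\mathrm{diag}(B_1,B_2)$, the maps (6) and (7) satisfy*
$$P\big(\|\mathcal S(B)-\bar{\mathcal S}(B)\|>n^{-1/3}\|B\|\big)=O(n^{-2}),$$
*uniformly in $B$.*

**Proof.** We have $\|\phi_i(t)\|^2\le\ell_n=O(\log^2n)$, and $\phi_i(t)$ is supported on nodes within distance $2h$ of $t$. A given node is that close to $t$ for a set of $t$ of measure at most $5h$. Therefore $\|C_1+C_2\|\le5nh\ell_n$ and $\mathrm{Tr}(C_1+C_2)\le n\ell_n$. From now on let $\|B\|=1$.

*First block.* For $x\in\mathbb R^p$, the quadratic form of $\Sigma\circ(\Phi_tB_2\Phi_t^T)$ at $x$ equals that of $\Sigma\otimes B_2$ at $(x_i\phi_i(t))_i$. So the integrand has norm at most $\|\Sigma\|\ell_n$. It depends only on the Poisson points within distance $h$ of $t$.

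Divide $(0,1]$ into blocks of length between $2h$ and $4h$. The integrals over blocks of equal parity are independent. For independent centred self-adjoint $p\times p$ summands of norms at most $w_k$, the matrix Hoeffding inequality [16] bounds the probability that the sum has norm at least $t$ by $2p\exp(-t^2/(8\sum w_k^2))$. Here $\sum w_k^2=O(h\ell_n^2)$, which suffices.

*Second block.* Put $B'=\Sigma\circ B_1$, so that $\|B'\|\le\|\Sigma\|$. Let $R_t=\Phi_t^TB'\Phi_t-E\,\Phi_t^TB'\Phi_t$. The rows of $\Phi_t$ are independent. Resampling row $i$ changes $R_t$ in Hilbert–Schmidt norm by at most
$$4\sqrt{\ell_n}\,\|(B'\Phi_t)_i\|+4\ell_n|B'_{ii}|.$$
The squares of these bounds sum to at most $Cp\ell_n^2$. The Efron–Stein inequality, applied entrywise, gives $E\|R_t\|_{HS}^2\le Cp\ell_n^2$.

By [6], a real function $f$ whose squared resampling changes sum to at most $w$ satisfies $\|(f-Ef)_+\|_q\le C\sqrt{qw}$ for $q\ge2$. Hence $E\|R_t\|^q\le(C_q\ell_n\sqrt p)^q$. By the support property and Hölder's inequality,
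$$\Big\|\int_0^1R_t\,dt\Big\|\le\max_\nu\int_{\mathrm{dist}(t,\nu)\le2h}\|R_t\|\,dt\le(5h)^{1-1/q}\Big(\int_0^1\|R_t\|^qdt\Big)^{1/q}.$$
By Markov's inequality, this is $\tilde O(n^{-1/2+3/q})$ with probability at least $1-n^{-2}$. Take $q=30$. ∎

**Lemma 6.** *Let $u_n\to u\in\mathcal U$. For large $n$, the matrix $Q=(J-u_{n1}C_1-u_{n2}C_2)^{-1}$ exists, has the inertia of $J$, and has norm $\tilde O(1)$. Moreover,*
$$\tfrac1n\mathrm{Tr}\,C_jQ\to\partial_j\Lambda(u),\qquad\tfrac1n\mathrm{Tr}\,C_jQC_kQ\to\partial_j\partial_k\Lambda(u).$$
*In particular, $\partial_j\partial_k\Lambda\ge0$ on $\mathcal U$.*

**Proof.** *Reduction to a convolution operator.* Multiply time by $n$. The observation interval containing $t$ is then distributed as $(t-U,t+V]\cap(0,n]$, where $U,V$ are independent standard exponential variables. Let $\mathcal H$ be the $L^2$ space of $(U,V)$. Let $\mathsf E_1$ be the projection onto constants, and $\mathsf E_2=1-\mathsf E_1$.

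Define $\mathcal F:\mathbb C^N\to L^2((0,n);\mathcal H)$ by $(\mathcal Fy)(t)=\phi_1(t/n)^Ty$. Then $C_j=\mathcal F^*\mathsf E_j\mathcal F$. Put $\mathcal K_n=\mathcal FJ\mathcal F^*$. Let $\mathcal K$ be the convolution operator on $L^2(\mathbb R;\mathcal H)$ whose kernel is the overlap indicator
$$k(t-t')=\mathbf 1\{-V-U'<t-t'<U+V'\}.$$
Note that $\|k(t)\|_{HS}^2=(1+|t|)e^{-|t|}$. For $t,t'\in(0,n)$, rounding and truncation change this indicator with probability $O(n^{-7})$. With $P_n$ the restriction to $(0,n)$, it follows that
$$\|\mathcal K_n-P_n\mathcal KP_n\|_{HS}\to0,\qquad\|\mathcal K_n\|_{HS}^2=O(n).$$
Two intervals containing the same point overlap, so also $n^{-1}\mathrm{Tr}\,JC_1\to1$ and $n^{-1}\mathrm{Tr}\,JC_2\to0$.

*The symbol.* The Fourier transform of $k$ has rank at most two:
$$\hat k(\xi)=\frac{f_1f_2^*-f_2f_1^*}{i\xi},\qquad f_1=e^{i\xi V},\quad f_2=e^{-i\xi U}.$$
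For $B=u_1\mathsf E_1+u_2\mathsf E_2$, independence of $U$ and $V$ gives
$$f_1^*Bf_1=f_2^*Bf_2=\frac{u_1+u_2\xi^2}{1+\xi^2},\qquad f_2^*Bf_1=\frac{u_1}{(1-i\xi)^2}.$$
Evaluating a $2\times2$ determinant, we find
$$\det(1-B\hat k(\xi))=1-\frac{4u_1+2u_1u_2+u_2^2\xi^2}{(1+\xi^2)^2}=\frac{(\xi^2-D)^2+S^2\xi^2}{(1+\xi^2)^2}.$$
The last numerator is $(\xi^2+\alpha_1^2)(\xi^2+\alpha_2^2)$, where $\alpha_1+\alpha_2=S$, $\alpha_1\alpha_2=D$ and $\mathrm{Re}\,\alpha_j>0$. Since $\frac1{2\pi}\int\log\frac{\xi^2+\alpha^2}{\xi^2+1}d\xi=\alpha-1$,
$$-\frac1{2\pi}\int_{\mathbb R}\log\det(1-B\hat k(\xi))\,d\xi=2-S=\Lambda(u).\tag{13}$$

*Invertibility.* Let $T=\mathrm{sign}(u_2)|B|^{1/2}\mathcal K|B|^{1/2}$, with symbol $T(\xi)$, and define $T_n$ in the same way from $\mathcal K_n$. The determinant above stays positive when $u$ is replaced by $tu$, $0\le t\le1$. So every eigenvalue of $T(\xi)$ is less than one. The symbol is continuous and vanishes at infinity, hence $T\le1-2\delta$ for some $\delta>0$. Therefore $T_n\le1-\delta$ for large $n$, locally uniformly in $u$.

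It follows that $J-t\mathcal F^*B\mathcal F$ is invertible for $0\le t\le1$, which gives the inertia. The identity
$$Q=J+J\mathcal F^*B(1-\mathcal K_nB)^{-1}\mathcal FJ$$
and Lemma 5 give $\|Q\|=\tilde O(1)$.

*Traces.* We use the classical Szegő argument. Exponential decay of $k$ and Fourier inversion give
$$\frac1n\mathrm{Tr}\,T_n^j\to\frac1{2\pi}\int\mathrm{Tr}\,T(\xi)^j\,d\xi\qquad(j\ge2).$$
This also holds for $j=1$, where the limit and the integral both equal $u_1$. Approximate $(-\log(1-t)-t)/t^2$ uniformly by polynomials, and use $\mathrm{Tr}\,T_n^2=O(n)$. By (13),
$$\Lambda_n(u):=-\tfrac1n\log\det\big(1-J(u_1C_1+u_2C_2)\big)\to\Lambda(u)\qquad\text{on }\mathcal U.$$
The first two derivatives of $\Lambda_n$ are the traces in the statement. Its derivatives of orders two and three are sums of terms $n^{-1}\mathrm{Tr}$ of products of the operators $\mathsf E_j\mathcal K_n(1-B\mathcal K_n)^{-1}$. These operators have norm $O(1)$ and squared Hilbert–Schmidt norm $O(n)$, so those derivatives are locally uniformly bounded. By the Arzelà–Ascoli theorem, the first two derivatives of $\Lambda_n$ converge locally uniformly to those of $\Lambda$. ∎
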